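# Linear-Convex Control with Linear or Differentiable Optimal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite horizon regulator with controllable dynamics $\dot x=Ax+Bu$ and convex, possibly nonsmooth, state and control costs has an optimal feedback that is in general nonlinear. The paper asks when this feedback is linear, either exactly or to first order at the origin. Under standard definiteness and observability assumptions, all optimal linear gains $K$ are found, and the costs are shown to be quadratic unless $A$ and $BK$ have a common left eigenvector. If there are fewer inputs than states, $K$ has full rank, and $A$ and $BK$ have no nontrivial common invariant subspace, then the feedback has derivative $K$ at the origin exactly when the costs are asymptotically quadratic there, with gain $K$. For single-input systems, all stabilizing derivatives are listed.

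## 1 Introduction

Much of the appeal of the Linear Quadratic Regulator ($\mathcal{LQR}$) lies in the linearity of its optimal feedback, and in the stability margins that follow from Kalman's return difference inequality; see Ref. [7]. In the Linear-Convex Regulator ($\mathcal{LCR}$) of Rockafellar and Goebel, Ref. [12], the two quadratic costs give way to convex functions. That paper derives regularity of the optimal feedback from regularity of the costs.

We ask the reverse question. If the optimal feedback of an $\mathcal{LCR}$ is linear, or just differentiable at the origin, what can the costs be, and which gains can occur?

For linear feedback the answer is complete. Every optimal gain is a direct sum of an $\mathcal{LQR}$ gain and of scalar gains acting on decoupled, fully actuated subsystems (Theorem 3.3). An optimal gain $K$ admits nonquadratic costs if and only if $A$ and $BK$ share a left eigenvector (Theorem 3.4).

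Much of this rigidity survives when the feedback is differentiable at the single point $0$. Under the algebraic condition stated in the abstract, differentiability is equivalent to the costs being quadratic at small scales, after normalization (Theorem 4.2). No second derivatives, homogeneity, or finite order of vanishing of the costs are assumed. With one input, a stabilizing derivative must satisfy Kalman's inequality, with exactly one exception: it may move a single unstable pole $\mu>0$ into $(-\mu,0)$ and leave the other poles in place (Theorem 4.3). An example shows that convexity of the state cost cannot be replaced by positivity.

## 2 The regulator and its optimal feedback

The setting is that of Section 4 in Ref. [12], which rests on Ref. [4].

### 2.1 The (infinite horizon) Linear-Convex Regulator

The value function $W(\xi)$ is the infimum, over locally integrable controls $u:[0,\infty)\to\mathbb R^k$, of

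$$\int_0^\infty q(Cx(t))+r(u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=\xi\in\mathbb R^n. \tag{1}$$

Let $\mathcal C$ be the class of convex, lower semicontinuous functions that take values in $[0,\infty]$ and vanish at $0$. Such a function is *positive definite* if it vanishes nowhere else. A star denotes the conjugate of a function or the adjoint of a matrix.

**Standing Assumptions.** *The pair $(A,B)$ is controllable and $B$ is injective. The pair $(A,C)$ is observable. The functions $q,r$ belong to $\mathcal C$, $q$ is finite, $r(u)/|u|\to\infty$ as $|u|\to\infty$, and $q,q^*,r,r^*$ are positive definite.*

Apart from injectivity of $B$, which rules out redundant inputs, these are the assumptions of Ref. [12]. We regard $(A,B)$ as given, and call any admissible choice of $C,q,r$ an $\mathcal{LCR}$. It is an $\mathcal{LQR}$ if $q$ and $r$ are quadratic forms. We write $\bar q(x)=q(Cx)$.

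The following facts are in Section 4 and Lemma 2.5 of Ref. [12], where $p$ has the opposite sign. See also Corollary 3.5 and Proposition 3.7 in Ref. [4], and Theorem 4 in Ref. [11].

**Theorem 2.1 (value function – known properties)**

*(a) $W\in\mathcal C$, both $W$ and $W^*$ are positive definite, and optimal arcs of finite cost tend to $0$.*

*(b) $W$ is the only $f\in\mathcal C$ such that*
$$\bar q(x)+p\cdot Ax=r^*(-B^*p)\quad\text{whenever } p\in\partial f(x). \tag{2}$$

*(c) From each point of the graph of $\partial W$ there starts a solution, on $[0,\infty)$, of*
$$\dot x\in Ax+B\,\partial r^*(-B^*p),\qquad -\dot p\in A^*p+\partial\bar q(x) \tag{3}$$
*that stays in this graph and for which $x(\cdot)$ is optimal.*

*(d) For two solutions of (3), $(x_1-x_2)\cdot(p_1-p_2)$ is nonincreasing in time.*

We call the solutions in (c) *characteristics*. The function $W$ is nonincreasing along them. Positive definiteness of $W^*$ and $r^*$ implies that $W$ and $r$ are finite near $0$, with $\partial W(0)=\{0\}$ and $\partial r(0)=\{0\}$.

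The *optimal feedback* is the set-valued mapping
$$\Phi(x)=\partial r^*(-B^*\partial W(x)).$$
Since $r^*$ is finite, $\Phi(x)$ is nonempty near $0$. If $p\in\partial W(x)$ and $u\in\partial r^*(-B^*p)$, then (2) gives

$$-B^*p\in\partial r(u),\qquad \bar q(x)+r(u)+p\cdot(Ax+Bu)=0. \tag{4}$$

### 2.2 Gains and quadratic costs

For a $k\times n$ matrix $K$ we put
$$F=A+BK,\qquad M=-BK.$$
The gain $K$ is *stabilizing* if $F$ is Hurwitz, and *optimal* for an $\mathcal{LCR}$ if $Kx\in\Phi(x)$ for all $x$. A subspace is *invariant* if it is invariant under both $F$ and $M$, equivalently under both $A$ and $BK$. Left eigenvectors are allowed to be complex.

For the quadratic forms $W=\frac12x\cdot Px$, $\bar q=\frac12x\cdot Qx$, $r=\frac12u\cdot Ru$ and for $u=Kx$, relations (4) read

$$B^*P=-RK,\qquad PF+F^*P+Q+K^*RK=0. \tag{5}$$

If (5) holds with $P,Q\ge0$, $R>0$, and $(A,Q)$ observable, then $K$ is optimal for an $\mathcal{LQR}$, by Theorem 2.1(b). Whenever (5) holds with $Q\geq0$, the return difference $T(s)=I-K(sI-A)^{-1}B$ satisfies *Kalman's inequality*

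$$T(i\omega)^*R\,T(i\omega)\ge R \tag{6}$$

at all real $\omega$ where it is defined. Indeed, the two sides differ by $Y^*QY$ with $Y=(i\omega I-A)^{-1}B$.

## 3 Linear optimal feedback

The inverse problem for quadratic costs was solved by Kalman in Ref. [7] for one input; for several inputs see Jameson and Kreindler, Ref. [6]. Nonquadratic costs were treated by Moylan and Anderson, Ref. [9], and by Casti, Ref. [3]. Closest to our question is the work of Brockett, Ref. [2], on linear feedbacks that are optimal for a nonnegative polynomial state cost and an even power of $|u|$. There the conditions of the quadratic theory are in general relaxed. We show that convex costs allow almost no relaxation. A complementary problem, that of finding convex costs with a quadratic value function and a nonlinear feedback, is studied in discrete time in Ref. [5].

### 3.1 A rigidity property of convex functions

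Below, $\partial_v$ is the distributional derivative in the direction $v$. We repeatedly use the following fact: a nonnegative distribution $\theta$ on $\mathbb R^n$ with $\partial_v^2\theta=0$ has $\partial_v\theta=0$. After mollification, this just says that a nonnegative affine function on a line is constant.

**Lemma 3.1 (rigidity)** *Let $F,M$ be $n\times n$ matrices, and let $W,\bar q,\rho\in\mathcal C$ be any finite functions such that*
$$\nabla\rho(x)=M^*\nabla W(x),\qquad \bar q(x)+\rho(x)+\nabla W(x)\cdot Fx=0 \tag{7}$$
*for almost all $x$. Let $N=\{v\mid\partial_vW=0\}$.*

*(a) The subspace $N$ is invariant, and $\bar q,\rho$ are constant along $N$.*

*(b) Suppose $N=\{0\}$. Then $\rho=\lambda W$ on $\ker(M-\lambda I)$ for each $\lambda$. In suitable linear coordinates, $M$ is symmetric and positive semidefinite, and there is an invariant subspace $Z$ such that $F$ and $M$ commute on $\mathbb R^n/Z$ and*
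$$W(z+y)=\tfrac12|z|^2+W(y)\qquad(z\in Z,\ y\in Z^\perp).$$

*(c) If $F$ and $M$ have no common left eigenvector, then $W,\bar q,\rho$ are quadratic forms.*

**Proof.** The Hessians of $W,\bar q,\rho$ are positive semidefinite matrix-valued measures. By (7) and symmetry,
$$\nabla^2\rho=M^*\nabla^2W=\nabla^2W\,M. \tag{8}$$

(a) Let $v\in N$. By (8), $\partial_v^2\rho=0$, and so $0=\partial_v\rho=\partial_{Mv}W$. Then (7) gives $\partial_v\bar q=-\partial_{Fv}W$. Hence $\partial_v^2\bar q=0$, and so $0=\partial_v\bar q=-\partial_{Fv}W$.

(b) The subspace of those $v$ for which $\nabla^2W\,v=0$ on a given ball about $0$ decreases to $N$ as the ball grows. It is therefore $\{0\}$ for some ball. Let $\phi\geq0$ be a test function of integral $1$ that is positive on this ball. Then $\int\phi\,\nabla^2W$ is positive definite, and we choose coordinates in which it equals $I$. Integrating (8) against $\phi$ shows that $M=M^*\ge0$. (For quadratic costs, this symmetry argument is that of Ref. [6].)

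Let $E_\lambda$ be the eigenspaces of $M$, and let $W_\lambda$ be $W$ composed with the orthogonal projection onto $E_\lambda$. By (8), $\partial_v\partial_{v'}W=0$ when $v$ and $v'$ lie in different eigenspaces. Consequently $W=\sum W_\lambda$ and $\rho=\sum\lambda W_\lambda$. For $v\in E_\lambda$, differentiating (7) twice yields

$$0\le\partial_v^2\bar q=-\lambda\,\partial_v^2W_\lambda-2\,\partial_v\partial_{Fv}W_\lambda-Fx\cdot\nabla\partial_v^2W_\lambda. \tag{9}$$

Let $Z_\lambda=\{z\mid\partial_z\nabla^2W_\lambda=0\}$. This subspace contains the range of $M-\lambda I$. Thus it is invariant under $M$, and $M$ acts as the scalar $\lambda$ on $\mathbb R^n/Z_\lambda$. For $z\in Z_\lambda$, (9) gives
$$\partial_z\partial_v^2\bar q=-\partial_{Fz}\partial_v^2W_\lambda,\qquad \partial_z^2\partial_v^2\bar q=0.$$
Since $\partial_v^2\bar q\ge0$, it follows that $\partial_{Fz}\partial_v^2W_\lambda=0$ for all $v\in E_\lambda$. By polarization, $Fz\in Z_\lambda$.

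So $Z=\bigcap Z_\lambda$ is invariant, and it contains the range of $FM-MF$. For $z\in Z$, the vector $\nabla^2W\,z$ is constant, and it equals $z$ by the choice of coordinates. As $W$ is minimized at $0$, we get $\partial_zW(x)=z\cdot x$. This proves (b).

(c) By (a), relations (7) pass to $\mathbb R^n/N$, and so does the absence of a common left eigenvector. We may thus assume $N=\{0\}$. Commuting maps on a nonzero space have a common left eigenvector, so $Z=\mathbb R^n$. Hence $W$ is a quadratic form, and by (7) so are $\rho$ and $\bar q$. $\square$

### 3.2 The optimal gains and their costs

Suppose $f$ is locally Lipschitz, $g$ is continuous, and $\nabla f(x)\cdot Fx=-g(x)$ almost everywhere. Then
$$f(x)-f(e^{tF}x)=\int_0^tg(e^{sF}x)\,ds. \tag{10}$$
This holds for almost all $x$ by Fubini's theorem, and then for all $x$ by continuity.

**Lemma 3.2** *If $K$ is optimal for an $\mathcal{LCR}$, then $KB$ is invertible, $K$ is stabilizing, and $W$ and $r$ are finite. Relations (4) hold with $u=Kx$ for all $x$ and all $p\in\partial W(x)$. In particular, (7) holds with $\rho(x)=r(Kx)$.*

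**Proof.** Since $\partial W$ is nowhere empty, $W$ is finite. By (4), so is $\rho$. Suppose $x$ is in the range of $B$ and $Kx=0$. Some $p\in\partial W(x)$ then has $-B^*p\in\partial r(0)=\{0\}$, so $W(x)\le p\cdot x=0$ and $x=0$. Thus $KB$ is invertible, $K$ is onto, and $r$ is finite.

Relations (4) with $u=Kx$ hold wherever $W$ is differentiable. They are preserved by limits and by convex combinations of $p$, so they hold for all subgradients, by Theorem 25.6 in Ref. [10]. By (10), the arc $e^{tF}\xi$ has cost at most $W(\xi)$. It is therefore optimal and tends to $0$. $\square$

**Theorem 3.3 (optimal linear gains)** *A gain $K$ is optimal for some $\mathcal{LCR}$ if and only if, after linear changes of the state and input coordinates, the triple $(A,B,K)$ is block diagonal with each block of one of two kinds:*

*(i) $(A_0,B_0,K_0)$, where $K_0$ is optimal for an $\mathcal{LQR}$ with dynamics $(A_0,B_0)$;*

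*(ii) $(A_\lambda,I,-\lambda I)$, where $\lambda>0$ and $A_\lambda-\lambda I$ is Hurwitz.*

**Proof.** *Sufficiency.* Costs for different blocks can be added, so only a block of kind (ii) needs attention. Choose coordinates in which $x\cdot Fx<0$ for $x\ne0$. For an integer $l$, take $C=I$ and
$$W(x)=\frac{|x|^{2l}}{2l},\qquad r(u)=\lambda W(u/\lambda),\qquad q(x)=|x|^{2l}\Big(-\frac{x\cdot Fx}{|x|^2}-\frac{\lambda}{2l}\Big).$$
Then (4) holds with $p=\nabla W(x)$ and $u=-\lambda x$, and so (2) holds. For large $l$, $q$ is positive definite. As $l\to\infty$, the Hessian of the $2$-homogeneous function $q^{1/l}$ tends to $2I$ uniformly on $x\neq0$. So for large $l$, $q^{1/l}$ is convex, and hence so is $q$. Theorem 2.1(b) now applies.

*Necessity.* Apply Lemma 3.1(b), and let $S=Z^\perp$. This subspace is invariant under $M$. For $y\in S$ write $Fy=Dy+F_Sy$, with $Dy\in Z$ and $F_Sy\in S$. Then $F_S$ commutes with $M|_S$. Put
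$$G=F+\tfrac12M,\qquad G_S=F_S+\tfrac12M|_S,\qquad w=W|_S.$$
The first relation in (7) gives $\rho(z+y)=\frac12z\cdot Mz+\rho(y)$. The second, with continuity of $\bar q$, then gives

$$\bar q(z+y)=\bar q(z)-z\cdot Dy+\bar q(y),\qquad \bar q(z)=-z\cdot Gz \tag{11}$$

for all $z\in Z$, $y\in S$. It also gives $\nabla w(y)\cdot F_Sy=-\bar q(y)-\rho(y)$ for almost all $y\in S$.

Taking for $z$ a small multiple of $Dy$ in (11), we find $\gamma>0$ such that $\bar q(y)\ge\gamma|Dy|^2$ on $S$. Let $y\in S\cap E_\lambda$, where $E_\lambda=\ker(M-\lambda I)$. The arc $y(t)=e^{tF_S}y$ stays in $E_\lambda$, where $\rho=\lambda W$. By (10),
$$\frac{d}{dt}\,e^{\lambda t}w(y(t))=-e^{\lambda t}\bar q(y(t))\le-\gamma\,|De^{tG_S}y|^2.$$
Hence $De^{tG_S}y$ is square integrable on $[0,\infty)$. By linearity this holds for all $y\in S$.

Split $S=S^-\oplus S^+$ according to whether the eigenvalues of $G_S$ have negative or nonnegative real part. Both subspaces are invariant under $M$ and $F_S$. Square integrability forces $D=0$ on $S^+$. Therefore $\mathbb R^n$ is the direct sum of the invariant subspace $X_0=Z\oplus S^-$ and the invariant subspaces $S^+\cap E_\lambda$.

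Each summand $X$ has $B(KX)\subset X$. Since $K$ is onto and $B$ is injective, $\mathbb R^k$ is the direct sum of the subspaces $KX$. So $(A,B,K)$ is block diagonal. The summand $S^+\cap E_0$ has no input and is trivial by controllability. For $\lambda>0$, the block on $S^+\cap E_\lambda$ is of kind (ii).

It remains to treat $X_0$, to which we now restrict all maps. Let $G_-=G_S|_{S^-}$ and
$$L=\int_0^\infty e^{tG_-^*}e^{tG_-}\,dt,\qquad P=I\oplus\kappa L,\qquad Q=-(PG+G^*P),$$
where $\kappa>0$. The matrix $P$ is positive definite and commutes with $M$. For $x=z+y$,
$$\tfrac12x\cdot Qx=\bar q(z)-z\cdot Dy+\tfrac\kappa2|y|^2.$$
By (11) and $\bar q\geq0$, we have $z\cdot Dy=0$ whenever $\bar q(z)=0$. So for large $\kappa$, $Q\ge0$ and
$$\ker Q=\{z\in Z\mid\bar q(z)=0\}\subset\ker C.$$
Thus $(A,Q)$ is observable.

From $PBK=K^*B^*P$ we get $B^*P=-RK$, with the invertible matrix $R=-(B^*K^*)^{-1}B^*PB$. Then $K^*RK=PM$ is symmetric and positive semidefinite. As $K$ is onto, $R$ is symmetric and positive definite. Relations (5) hold, so the block is of kind (i). $\square$

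In particular, when $k=1$ and $n\ge2$, convex costs produce no optimal gains beyond those of quadratic costs.

**Theorem 3.4 (costs with a linear feedback)** *Let $K$ be optimal for some $\mathcal{LCR}$. If $A$ and $BK$ have no common left eigenvector, then $\bar q$, $r$, and $W$ are quadratic forms in every $\mathcal{LCR}$ for which $K$ is optimal. Otherwise, $K$ is optimal for an $\mathcal{LCR}$ in which none of the three is quadratic.*

**Proof.** The first claim follows from Lemmas 3.2 and 3.1(c), because $K$ is onto.

Suppose $\eta A=\mu\eta$ and $\eta M=\lambda\eta$ with $\eta\ne0$. Controllability gives $\eta B\ne0$, so $\lambda\neq0$. Then $\lambda>0$ by Lemma 3.1(b), and $\lambda>\operatorname{Re}\mu$ by stability. Choose an integer $l\ge2$ with $\gamma=2l(\lambda-\operatorname{Re}\mu)-\lambda>0$, and let
$$h(x)=|\eta x|^{2l},\qquad r_1(u)=\lambda h(Bu/\lambda).$$
Direct computation shows that

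$$-B^*\nabla h(x)=\nabla r_1(Kx),\qquad \gamma h(x)+r_1(Kx)+\nabla h(x)\cdot Fx=0. \tag{12}$$

Take an $\mathcal{LCR}$ for which $K$ is optimal, and append the rows $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$ to $C$. The costs $\bar q+\gamma h$ and $r+r_1$ then define another $\mathcal{LCR}$. By Lemma 3.2 and (12), all subgradients of $W+h$ satisfy (4) for these costs, with $u=Kx$. By Theorem 2.1(b), $W+h$ is the new value function, and $K$ is again optimal. Each of the three new functions grows faster than quadratically in some direction. $\square$

## 4 Differentiable optimal feedback

For smooth costs with positive definite Hessians at the origin, the optimal feedback is smooth near $0$ and its derivative is an $\mathcal{LQR}$ gain; see Al'brekht, Ref. [1], and Lukes, Ref. [8]. For nonsmooth convex costs, Ref. [12] gives sufficient conditions for continuity and Lipschitz continuity of $\nabla W$. We know of no earlier necessary and sufficient condition for differentiability of the feedback.

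As is common in regularity theory, we rescale and then apply a rigidity result to the limit. The difficulty is that the costs could a priori vanish to infinite order, in which case the limit would take infinite values. Theorem 2.1(d) is what rules this out.

### 4.1 Asymptotically quadratic costs

We say that $\Phi$ *has derivative $K$ at $0$* if
$$\sup_{u\in\Phi(x)}|u-Kx|=o(|x|).$$
Given numbers $a(\varepsilon)>0$, write $f_\varepsilon(x)=f(\varepsilon x)/a(\varepsilon)$. The costs $q_\varepsilon,r_\varepsilon$ define an $\mathcal{LCR}$ with value function $W_\varepsilon$ and feedback $\Phi(\varepsilon x)/\varepsilon$. Differentiability means that these feedbacks converge to $K$ uniformly on bounded sets as $\varepsilon\to0$.

We use standard facts about convergence (Theorems 7.6, 7.17, and 11.34 in Ref. [13], and Theorem 24.5 in Ref. [10]). Every sequence $f_j$ in $\mathcal C$ has a subsequence that epi-converges to some $f\in\mathcal C$, and the conjugates then epi-converge to $f^*$. On compact subsets of $\operatorname{int}\operatorname{dom}f$, the convergence is uniform and the subgradients are eventually bounded. If $x_j\to x$, $p_j\in\partial f_j(x_j)$, and $f$ is differentiable at $x$, then $p_j\to\nabla f(x)$.

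**Theorem 4.1 (quadratic limits)** *Suppose that $\Phi$ has derivative $K$ at $0$, that $\operatorname{rank}K=k$, and that no proper invariant subspace contains $\ker K$. Let $a(\varepsilon)=\max_{|x|\le\varepsilon}W(x)$. Then every sequence $\varepsilon_j\to0$ has a subsequence along which $W_\varepsilon,\bar q_\varepsilon,r_\varepsilon$ converge locally uniformly to quadratic forms. Their matrices $P,Q,R\geq0$ satisfy (5), $\ker P$ is a proper invariant subspace, and $R\ne0$.*

**Proof.** Index the rescaled problems by $j$, and pass to a subsequence along which $W_j$ epi-converges to $W_\infty$. Let $\mathcal D=\operatorname{int}\operatorname{dom}W_\infty$. This open convex set contains $0$, since $W_j\le1$ on the unit ball. If $x_j\to x$ and $W_j(x_j)$ is bounded, then $x\in\operatorname{cl}\mathcal D$.

Any fixed $x$ is the initial state of a characteristic $(x_j,p_j)$ of the $j$-th problem, once $j$ is large. Convergence of the feedbacks and Gronwall's inequality give $x_j(t)\to e^{tF}x$ for each $t\ge0$. The first three steps show that $\mathcal D=\mathbb R^n$.

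*Step 1: $e^{tF}\mathcal D\subset\mathcal D$ for $t\ge0$.* Since $W_j$ is nonincreasing along characteristics, the open set $e^{tF}\mathcal D$ lies in $\operatorname{cl}\mathcal D$, and hence in $\mathcal D$.

*Step 2: $\mathcal D+\ker K=\mathcal D$.* For $x\in\mathcal D$, the subgradients of $W_j$ at $x$ are bounded. By (4), there are $u_j\to Kx$ for which $\bar q_j(x)+r_j(u_j)$ is bounded. Each point of the open set $K\mathcal D$ is interior to a simplex with vertices in $K\mathcal D$. By convexity, the $r_j$ are eventually uniformly bounded near each such point, and therefore uniformly Lipschitz near it.

Let $\Omega=\mathcal D+\ker K$. The first relation in (4) now shows that $B^*\partial W_j(x)$ stays bounded as $j\to\infty$, for each $x\in\Omega$. We claim that, for $t\geq0$,

$$x,x'\in\Omega,\quad x'-x\in\operatorname{rge}B,\quad e^{tF}x\in\mathcal D\quad\Longrightarrow\quad e^{tF}x'\in\operatorname{cl}\mathcal D. \tag{13}$$

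Take characteristics $(x_j,p_j)$ and $(x_j',p_j')$ from $x$ and $x'$. By convexity and Theorem 2.1(d),
$$\begin{aligned}W_j(x_j'(t))-W_j(x_j(t))&\le p_j'(t)\cdot(x_j'(t)-x_j(t))\\&\le p_j(t)\cdot(x_j'(t)-x_j(t))+(p_j'(0)-p_j(0))\cdot(x'-x).\end{aligned}$$
Both $W_j(x_j(t))$ and $p_j(t)$ are bounded, because $e^{tF}x\in\mathcal D$. The last term is bounded, because $x'-x\in\operatorname{rge}B$. This proves (13).

If $\Omega\ne\mathcal D$, then $\Omega$ contains a boundary point $\bar x$ of $\mathcal D$. Let $\nu\ne0$ be normal to $\operatorname{cl}\mathcal D$ at $\bar x$. For small $t\geq0$, small $v\in\mathbb R^k$, and $\theta<1$ close to $1$, (13) applies to $x=\theta e^{-tF}\bar x$ and $x'=x+Bv$. Letting $\theta\to1$, we get
$$\bar x+e^{tF}Bv\in\operatorname{cl}\mathcal D.$$
Hence $B^*e^{tF^*}\nu=0$ for all small $t\ge0$. This contradicts controllability of $(F,B)$.

*Step 3: $\mathcal D=\mathbb R^n$.* Let $\Lambda$ be the largest subspace contained in $\operatorname{cl}\mathcal D$. By Steps 1 and 2, it is invariant under $F$ and contains $\ker K$. We show that it is invariant under $M$.

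Let $\bar x$ be a boundary point of $\mathcal D$. Along a subsequence, there are $x_j\to\bar x$ and $p_j\in\partial W_j(x_j)$ with $|p_j|\to\infty$. Otherwise the $W_j$ would eventually be uniformly Lipschitz near $\bar x$, and $\bar x$ would lie in $\mathcal D$. We may assume $p_j/|p_j|\to\nu$. Choose $u_j\in\partial r_j^*(-B^*p_j)$, so that $u_j\to K\bar x$.

For $x\in\mathcal D$, choose $p_j'\in\partial W_j(x)$ and $u_j'\in\partial r_j^*(-B^*p_j')$. Then $p_j'$ is bounded and $u_j'\to Kx$. Monotonicity of subdifferentials gives
$$(p_j-p_j')\cdot(x_j-x)\ge0,\qquad -B^*(p_j-p_j')\cdot(u_j-u_j')\ge0.$$
Dividing by $|p_j|$, we obtain $\nu\cdot(\bar x-x)\ge0$ and $\nu\cdot M(\bar x-x)\ge0$. So $\nu$ and $M^*\nu$ are both normal at $\bar x$. If the unit normal at $\bar x$ is unique, it is thus an eigenvector of $M^*$.

By Theorem 18.8 in Ref. [10], $\operatorname{cl}\mathcal D$ is the intersection of its supporting half-spaces at such points. Hence $\Lambda$ is the orthogonal complement of a family of eigenvectors of $M^*$, and $M\Lambda\subset\Lambda$. By hypothesis, $\Lambda=\mathbb R^n$.

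*Step 4: the limit.* Now $W_j\to W_\infty$ locally uniformly, and $\max_{|x|\le1}W_\infty(x)=1$. By the bounds in Step 2, along a further subsequence $\bar q_j$ and $r_j$ converge locally uniformly to finite functions $\bar q_\infty$ and $r_\infty$. Wherever $W_\infty$ is differentiable, (4) passes to the limit with $p=\nabla W_\infty(x)$ and $u=Kx$. So the limits satisfy (7), with $\rho(x)=r_\infty(Kx)$.

Suppose $\eta$ is a common left eigenvector of $F$ and $M$, with $\eta M=\lambda\eta$. If $\lambda=0$, then $\eta B=0$, contrary to controllability. If $\lambda\ne0$, then $\{x\in\mathbb R^n\mid\eta x=0\}$ is a proper invariant subspace containing $\ker K$. So there is no such $\eta$.

By Lemma 3.1(c), the limits are quadratic forms, and (5) follows. The subspace $\ker P$ is proper since $W_\infty\neq0$, and it is invariant by Lemma 3.1(a). If $R=0$, it would contain the range of $B$, contrary to controllability. $\square$

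Under these hypotheses it follows that, for every $t>0$,
$$\lim_{\varepsilon\to0}\frac{\max_{|u|\le t\varepsilon}r(u)}{\max_{|u|\le\varepsilon}r(u)}=t^2.$$
For instance, the control cost $|u|^\alpha$ with $\alpha>1$, $\alpha\ne2$ never yields such a derivative, whatever the convex state cost.

We say that the costs are *asymptotically quadratic with gain $K$* if $K$ is stabilizing and the following holds for some choice of $a(\varepsilon)>0$. Every sequence $\varepsilon_j\to0$ has a subsequence along which
$$\bar q_\varepsilon(x)\to\tfrac12x\cdot Qx,\qquad r_\varepsilon(u)\to\tfrac12u\cdot Ru$$
locally uniformly, where $R>0$ and (5) holds for some symmetric $P$. The matrices may depend on the subsequence, since different quadratic costs can have the same gain.

**Theorem 4.2 (optimal feedback – differentiability)** *If the costs are asymptotically quadratic with gain $K$, then $\Phi$ has derivative $K$ at $0$. The converse holds in each of the following cases:*

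*(a) $\operatorname{rank}K=k<n$, and the only invariant subspaces are $\{0\}$ and $\mathbb R^n$;*

*(b) $k=1$, and $K$ is nonzero, stabilizing, and not a left eigenvector of $A$.*

**Proof.** We begin with the converse. In case (b), the hyperplane $\ker K$ is not invariant. So Theorem 4.1 applies, and the scalar $R$ is positive.

In case (a), Theorem 4.1 applies and gives $P>0$. Then $B^*PB=-RKB$ shows that $R$ is invertible, so $R>0$. If $Fv=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu\ge0$, then (5) forces $Kv=0$. The span of $\operatorname{Re}v$ and $\operatorname{Im}v$ would be a nonzero invariant subspace inside $\ker K$, which is excluded. Thus $K$ is stabilizing.

Now suppose the costs are asymptotically quadratic with gain $K$. Let $0\ne\xi_j\to0$, $\pi_j\in\partial W(\xi_j)$, and $u_j\in\partial r^*(-B^*\pi_j)$. It suffices to show that $|u_j-K\xi_j|/|\xi_j|\to0$ along a subsequence.

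Take a characteristic from $(\xi_j,\pi_j)$. Let $\varepsilon_j$ be the largest norm of its state, attained at a time $t_j$. Since $W$ is positive definite and nonincreasing along characteristics, $\varepsilon_j\to0$. Pass to a subsequence as in the definition. Rescaling by $\varepsilon_j$ gives characteristics $(x_j,p_j)$ of the rescaled problems, with
$$x_j(0)=\xi_j/\varepsilon_j,\qquad |x_j(t)|\le1=|x_j(t_j)|.$$

All states of norm at most $2$ can be steered to $0$ in unit time by uniformly bounded controls. So the $W_j$ are eventually uniformly bounded on that ball, and the $p_j(t)$ are uniformly bounded. The right-hand sides of (3) converge, uniformly on bounded sets, to those of
$$\dot x=Ax-BR^{-1}B^*p,\qquad -\dot p=A^*p+Qx.$$
By the Arzelà–Ascoli theorem, any time translates of the $(x_j,p_j)$ have a subsequence converging locally uniformly to a bounded solution of this system. By (5), $d=p-Px$ solves $\dot d=-F^*d$. Boundedness in forward time therefore forces $p=Px$ and $\dot x=Fx$.

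If $t_j$ were unbounded, translating by $t_j$ would give a nonzero solution of $\dot x=Fx$ bounded on all of $\mathbb R$. This is impossible, as $F$ is Hurwitz. So $t_j$ is bounded. The limit of the untranslated characteristics is then nonzero, and hence has $x(0)\ne0$. Along the subsequence,
$$\xi_j/\varepsilon_j\to x(0),\qquad u_j/\varepsilon_j\to-R^{-1}B^*Px(0)=Kx(0).$$
This is what was needed. $\square$

The normalization $a(\varepsilon)$ cannot be replaced by $\varepsilon^2$. Let $C=I$, $q(x)=\psi(|x|)$, and $r(u)=\psi(|u|)$, where $\psi$ is finite, convex, superlinear, and equal to $t^2/\log(1/t)$ for small $t>0$. By Theorem 4.2, $\Phi$ is differentiable at $0$, with the $\mathcal{LQR}$ gain for $Q=I$, $R=I$. Yet $W(x)=o(|x|^2)$, so $W$ is not strongly convex near $0$.

### 4.2 Single-input systems

For several inputs, we do not classify the derivatives that fall outside case (a) of Theorem 4.2. For one input, all stabilizing derivatives can be found.

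**Theorem 4.3 (single input – possible derivatives)** *Let $k=1$ and let $K$ be stabilizing. Then $K$ is the derivative at $0$ of the optimal feedback of some $\mathcal{LCR}$ if and only if one of the following holds:*

*(i) $|T(i\omega)|\ge1$ for all real $\omega$ where $T(i\omega)$ is defined;*

*(ii) $KA=\mu K$ and $\mu<-KB<2\mu$ for some $\mu>0$.*

**Proof.** *Necessity.* The gain $K=0$ satisfies (i). If $K\neq0$ is not a left eigenvector of $A$, then (i) follows from Theorem 4.2(b) and (6).

Suppose $K\ne0$ and $KA=\mu K$, and put $\lambda=-KB$. For small $t>0$, every $p\in\partial W(tB)$ has $B^*p>0$, so $\Phi(tB)\subset(-\infty,0]$. Hence $\lambda\ge0$. Stability gives $\lambda>\mu$. Here $T(s)=(s-\mu+\lambda)/(s-\mu)$, so (i) amounts to $\lambda(\lambda-2\mu)\ge0$. If this fails, then (ii) holds.

*Sufficiency of (i).* We follow the spectral factorization argument of Ref. [7]. Let $\chi_A,\chi_F$ be the characteristic polynomials, so that $T=\chi_F/\chi_A$. By (i),
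$$|\chi_F(i\omega)|^2-|\chi_A(i\omega)|^2=|\beta(i\omega)|^2$$
for a real polynomial $\beta$ of degree less than $n$. Put $X(s)=(sI-F)^{-1}B$. By controllability, $\beta/\chi_F=cX$ for some row $c$. Also $1+KX=\chi_A/\chi_F$. Thus $|1+KX|^2+|cX|^2=1$ on the imaginary axis.

Let $P$ solve $PF+F^*P+c^*c+K^*K=0$. On the imaginary axis, this equation gives $|KX|^2+|cX|^2=2\operatorname{Re}B^*PX$. So the stable, strictly proper function $(K+B^*P)X$ has zero real part there, and hence vanishes. By controllability, $B^*P=-K$. Thus (5) holds with $Q=c^*c$ and $R=1$. Now apply Theorem 4.2 to
$$C=I,\qquad q(x)=\tfrac12(cx)^2+|x|^4,\qquad r(u)=\tfrac12u^2.$$

*Sufficiency of (ii).* Take $\eta=K$, $\lambda=-KB$, and $l,\gamma,h,r_1$ as in (12). Let $C=I$, $q(x)=\gamma h(x)+|x|^{2l+2}$, and $r=r_1$. By (12) and convexity of $r$,
$$\gamma h(x)+r(u)+\nabla h(x)\cdot(Ax+Bu)\ge0,$$
with equality at $u=Kx$. Integrating along an optimal arc, and along $e^{tF}x$, gives
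$$h(x)\le W(x)\le h(x)+O(|x|^{2l+2}).$$
With $a(\varepsilon)=\varepsilon^{2l}$ we have $W_\varepsilon\to h$ and $r_\varepsilon=r$. So the rescaled feedbacks converge, uniformly on bounded sets, to $\nabla r^*(-B^*\nabla h(x))=Kx$. $\square$

We end with an example, of the polynomial type considered in Ref. [2], showing that convexity of the state cost is needed. Let
$$\dot x_1=7x_1+x_2+u,\qquad\dot x_2=x_1-2x_2,$$
$$q(x)=2x_1^4-x_1^3x_2-x_1x_2^3+2x_2^4,\qquad r(u)=\frac{u^4}{4\cdot12^3}.$$
Then $q(x)\ge x_1^4+x_2^4$, and (4) holds for $W(x)=\frac14(x_1^4+x_2^4)$ and $u=-12x_1$. So this stabilizing linear feedback is optimal for these positive definite costs. However, $T(0)=-3/5$, and $K=(-12,0)$ is not a left eigenvector of $A$. By Theorem 4.3, no $\mathcal{LCR}$ has an optimal feedback that agrees with this one even to first order at the origin.

## References

[1] E.G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.*, 25:1254–1266, 1961.

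[2] R.W. Brockett. Optimal linear systems with polynomial performance measures. DTIC report ADA046045, 1977.

[3] J. Casti. On the general inverse problem of optimal control theory. *J. Optim. Theory Appl.*, 32(4):491–497, 1980.

[4] R. Goebel. Duality and uniqueness of convex solutions to stationary Hamilton-Jacobi equations. *Trans. Amer. Math. Soc.*, 357:2187–2203, 2005.

[5] B. Hassibi, J. Hajar, and R. Ghane. Beyond quadratic costs in LQR: Bregman divergence control. arXiv:2505.00317, 2025.

[6] A. Jameson and E. Kreindler. Inverse problem of linear optimal control. *SIAM J. Control*, 11:1–19, 1973.

[7] R.E. Kalman. When is a linear control system optimal? *J. Basic Engineering*, 86:51–60, 1964.

[8] D.L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7:75–100, 1969.

[9] P.J. Moylan and B.D.O. Anderson. Nonlinear regulator theory and an inverse optimal control problem. *IEEE Trans. Automat. Contr.*, 18:460–465, 1973.

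[10] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] R.T. Rockafellar. Generalized Hamiltonian equations for convex problems of Lagrange. *Pacific J. Math.*, 33(2):411–427, 1970.

[12] R.T. Rockafellar and R. Goebel. Linear-convex control and duality. Manuscript dated April 2, 2007.

[13] R.T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
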